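\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithmic,algorithm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\rms}{rms}
\allowdisplaybreaks

\begin{document}

\title{The Cost of Worst-Worker Guarantees in Federated Distributionally Robust Optimization with Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider federated training of a model, such as a phase classifier for heterogeneous reconfigurable intelligent surfaces (RISs), that minimizes the largest of $N$ smooth nonconvex losses when $m$ workers take part in each round. Ben Issaid et al.\ state an $O(T^{-1/2})$ bound on the squared weighted gradient after $T$ local steps and $T^{3/4}$ rounds. That bound does not force the weights onto the worst workers, and we determine what this further requirement costs. A weighted gradient of size $\epsilon$ and a dual gap of order $\epsilon$ take $T=\Theta(\epsilon^{-4})+\tilde\Theta(\frac Nm\epsilon^{-3})$ local steps, so the number of workers enters only the lower-order term. For a gap $\delta$ between $\epsilon^2$ and $\epsilon$ the second term is $\tilde\Theta(\frac Nm\epsilon^{-1}\delta^{-2})$, provided $N$ is at least logarithmic. Our algorithm uses $\tilde O(\frac Nm\epsilon^{-2})$ rounds and assumes neither bounded gradients nor bounded heterogeneity. The lower bounds hold for all randomized protocols.
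\end{abstract}

\section{Introduction}

A reconfigurable intelligent surface (RIS) can serve a receiver that has no line of sight to its transmitter, provided the phases of its elements are matched to the channel. Surfaces differ in size and surroundings, so a phase classifier that works well on average may fail on one design. Ben Issaid, Samarakoon, Bennis and Poor \cite{source} therefore train it by federated distributionally robust optimization (DRO) \cite{mohri}. Each RIS controller is a worker, and a parameter server (PS) seeks a model that minimizes the largest local loss.

Their algorithm, FGDRA, contacts $m$ of the $N$ workers per round. Its main theorem \cite[Thm.~1]{source} bounds the average squared gradient of the weighted loss by $O(T^{-1/2})$, after $T$ local steps and $T^{3/4}$ rounds. This bound does not grow with $N$. However, it says nothing about the weights, and any fixed weights admit the same bound. A robustness guarantee must also show that the weighted loss is close to the worst loss.

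Known guarantees for the worst loss are considerably more expensive. For an $\epsilon$-stationary point of its Moreau envelope, DRFA \cite{deng} uses $O(\epsilon^{-12})$ rounds and AFL-BR \cite{bai} uses $O(\epsilon^{-8}\log^2N)$. Guo and Yang \cite{guo} use $O(\epsilon^{-4})$ rounds and $O(\epsilon^{-8})$ samples per worker. Shen et al.\ \cite{shen} reach $O(\epsilon^{-4})$ samples under strict complementarity and bounded iterates, in a model where each client samples all the losses.

Centralized results count calls that return all $N$ losses at once. For general nonconvex--concave problems, $O(\epsilon^{-6})$ calls suffice \cite{sapd}, which is optimal for zero-respecting methods \cite{wu}. With variance reduction, $O(\epsilon^{-9/2})$ calls suffice for a Euclidean game criterion that differs from ours \cite{spde}. The closest methods to ours are the stochastic prox-linear algorithms of \cite{zhangxiao,trandinh}, which need $O(\epsilon^{-5})$ calls when the sample losses are Lipschitz and smooth. In all these centralized bounds, the number of workers multiplies the whole cost. For convex losses it is known to enter additively \cite{soma,haghtalab}. We know of no such result for nonconvex losses.

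The main contribution of this paper is a \textbf{characterization of the number of local steps in terms of $N$, $m$ and both accuracies}, up to logarithms in the term containing $N$. We give an algorithm, Federated Group Distributionally Robust Tracking (FGDRT), and a matching lower bound. For large $T$, FGDRT keeps the $O(T^{-1/2})$ gradient bound of \cite{source}, with no factor of $N$ and no logarithm. It also drives the dual gap to zero at the near-optimal rate $\tilde O(\sqrt{N/m}\,T^{-3/8})$, and it uses $\tilde O(\frac Nm\sqrt T)$ rounds.

\section{System Model \& Problem Formulation}

\subsection{Local Losses}

In the downlink model of \cite{source}, a sample $\xi$ of worker $n$ is a channel observation labelled with the RIS configuration of highest rate. The sample loss $\ell_n(\theta;\xi)$ is the cross-entropy of a classifier with parameters $\theta$, and $\ell_n(\theta)=\E\,\ell_n(\theta;\xi)$. Our results do not depend on the channel model.

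An \emph{oracle call} by worker $n$ at $\theta$ draws a fresh independent sample and returns $\ell_n(\theta;\xi)$ and $\nabla\ell_n(\theta;\xi)$. A \emph{protocol} runs for $K$ rounds. In each round the PS sends one message to each of at most $m\le N$ distinct workers. Each of them makes at most $\tau$ calls and replies once. As in \cite{source}, $T=K\tau$ is the number of local steps. The case $m=\tau=1$ is an arbitrary sequential algorithm making $T$ calls.

\subsection{Worst-Worker Loss Minimization}

Let $\Lambda$ be the probability simplex in $\mathbb R^N$, and put
\begin{equation}
F(\lambda,\theta)=\sum_{n=1}^N\lambda_n\ell_n(\theta),\qquad \Phi(\theta)=\max_n\ell_n(\theta).
\end{equation}
The DRO problem $\min_\theta\max_{\lambda\in\Lambda}F$ is the minimization of $\Phi$. We write $\nabla F$ for the gradient in $\theta$, and $\gap(\lambda,\theta)=\Phi(\theta)-F(\lambda,\theta)\ge0$. A random pair is \emph{$(\epsilon,\delta)$-stationary} if
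\begin{equation}\label{eq:goal}
\E\|\nabla F(\lambda,\theta)\|^2\le\epsilon^2,\qquad \E\gap(\lambda,\theta)\le\delta .
\end{equation}
These are the approximate Karush--Kuhn--Tucker conditions for minimizing $\Phi$.

The theorem in \cite{source} concerns only the first inequality, and its parameters do not give the second. Take $\ell_1\equiv1$, all other losses zero, and uniform initial weights. After $K=T^{3/4}$ updates with dual step size $\gamma=1/(\sqrt NT)$, FGDRA has $\lambda_1\le e^{K\gamma}/N$. Its gap therefore tends to $1-1/N$.

\section{Distributionally Robust Design}

Estimating every local gradient to accuracy $\epsilon$ would cost $N\epsilon^{-2}$ calls per step. Sampling in proportion to the weights is cheaper, but the right weights depend on those same gradients. FGDRT breaks this circle with rough \emph{pilot} gradients $\hat g_n$, the columns of a matrix $\hat G$, and a single correction vector $z$. Given estimates $u\in\mathbb R^N$ of the losses and a temperature $\mu>0$, the PS computes the maximizer $\lambda(z)$ over $\Lambda$ of
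\begin{equation}\label{eq:weights}
\ip{\lambda}{u}-\mu\sum_n\lambda_n\log\lambda_n-\frac1{8L}\|\hat G\lambda+z\|^2 ,
\end{equation}
where $L$ is the smoothness constant. This strongly concave problem needs no oracle calls, and we assume it is solved exactly. An iteration has three stages.
\begin{enumerate}
\item Every worker sends a pilot gradient with error about $\sqrt{L\mu}$.
\item The PS alternates between computing $\lambda(z)$ and re-estimating $z$, the weighted error of the pilots. Workers draw samples in proportion to their weights. At the chosen pilot accuracy this iteration is a contraction.
\item The PS takes a step. Each worker updates its loss estimate by integrating stochastic gradients along that step.
\end{enumerate}

Algorithm~\ref{alg} gives the details. For odd $R$, $\Med(V_1,\dots,V_R)$ denotes a point $V_i$ whose median distance to $V_1,\dots,V_R$ is smallest. All samples are fresh. Each request to the workers is spread over rounds so as to respect $m$ and $\tau$ (Appendix~\ref{app:upper}).

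\begin{algorithm}[t]
\caption{Federated Group Distributionally Robust Tracking (FGDRT)}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Inputs:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE $\theta^0,L,\mu,I,q,R,b,b_0,B$.
\FOR{$t=0,\dots,I-1$}
\STATE If $q$ divides $t$, each worker \textbf{resets} $u_n$ to the $\Med$ of $R$ averages of $b_0$ losses at $\theta^t$, and sends it.\label{l:reset}
\STATE Each worker \textbf{sends} $\hat g_n$, the $\Med$ of $R$ averages of $b$ gradients at $\theta^t$. The PS sets $z^0=0$.\label{l:pilot}
\FOR{$i=1,\dots,R$}
\STATE With $\lambda=\lambda(z^{i-1})$, worker $n$ \textbf{sends} the average $\tilde g_n$ of $\lceil4^{i-R}B\lambda_n\rceil$ gradients at $\theta^t$. The PS sets $z^i=\sum_n\lambda_n(\tilde g_n-\hat g_n)$.\label{l:corr}
\ENDFOR
\STATE The PS \textbf{sets} $\lambda^t=\lambda(z^R)$, $d^t=-(\hat G\lambda^t+z^R)/(4L)$ and $\theta^{t+1}=\theta^t+d^t$.
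\STATE Each worker draws independent copies $Z_0,\dots,Z_R$ of
$\frac1b\sum_{l=0}^{b-1}\ip{\nabla\ell_n(\theta^t+\frac lbd^t;\xi_l)}{d^t}$.
With $c=\Med(Z_1,\dots,Z_R)$, it \textbf{sends} the projection $X_n$ of $Z_0$ onto $[c-\mu,c+\mu]$. The PS adds $X_n$ to $u_n$.\label{l:track}
\ENDFOR
\ENSURE $(\lambda^t,\theta^{t+1})$ for $t$ uniform in $\{0,\dots,I-1\}$.
\end{algorithmic}
\end{algorithm}

Several ingredients are known. Problem \eqref{eq:weights} is the dual of a prox-linear step \cite{dp} with entropic smoothing \cite{nesterov}. Restarted recursive estimates of the losses are used in \cite{zhangxiao,trandinh}, and stochastic gradients are used to follow function values in \cite{cmo,chayti}. The median estimator is due to Nemirovski and Yudin (see \cite{hsu}), and the truncation argument is in the spirit of \cite{catoni}. The new ingredient is the contraction in stage 2, which removes $N$ from the leading term.

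We use three assumptions, with $L,\nu,\varsigma,\Delta>0$.

\noindent\textbf{Assumption 1. (Smoothness)} Every $\nabla\ell_n$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2. (Bounded Variance)} The oracle is unbiased, and for all $n$ and $\theta$,
\begin{align*}
\E\|\nabla\ell_n(\theta;\xi)-\nabla\ell_n(\theta)\|^2&\le\nu^2,\\
\E|\ell_n(\theta;\xi)-\ell_n(\theta)|^2&\le\varsigma^2.
\end{align*}

\noindent\textbf{Assumption 3. (Initial Value)} $\Phi(\theta^0)-\inf\Phi\le\Delta$.

The gradient noise bound is the second-moment form used in the proof in \cite{source}. The bounded-gradient assumption made there is dropped. The bound on the loss noise is added in order to control the gap, and it holds whenever sample losses are bounded. We consider accuracies $\epsilon,\delta>0$ with
\begin{equation}\label{eq:range}
\frac{\epsilon^2}{L}\le\delta\le\frac{\epsilon\varsigma}{\nu}\le\min\Big\{\varsigma,\Delta,\frac{\nu^2}{L}\Big\},
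\end{equation}
where the last inequality only asks that $\epsilon$ be small. Put $\chi=\log\big(3NL\Delta\varsigma/(\epsilon^2\delta)\big)$.

\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 and \eqref{eq:range} hold. With the parameters of Appendix~\ref{app:upper}, FGDRT returns an $(\epsilon,\delta)$-stationary pair, and
\begin{align}
T&=O\Big(\frac{L\Delta\nu^2}{\epsilon^4}+\chi^2\,\frac Nm\cdot\frac{\Delta\nu\varsigma}{\epsilon\delta^2}\Big),\label{eq:T}\\
K&=O\Big(\chi\,\frac Nm\cdot\frac{L\Delta}{\epsilon^2}\Big).\label{eq:K}
\end{align}
The total number of calls by all workers is bounded by \eqref{eq:T} with $m=1$. The hidden constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let \eqref{eq:range} hold, and let $\epsilon\varsigma/\nu\le c\min\{\varsigma,\Delta\}/\chi$. Suppose a randomized protocol with $T$ local steps returns an $(\epsilon,\delta)$-stationary pair on every instance, of any dimension, that satisfies Assumptions 1--3. Then
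\begin{equation}\label{eq:low1}
T\ge c\,\frac{L\Delta\nu^2}{\epsilon^4},
\end{equation}
and if $N\ge C\chi$, also
\begin{equation}\label{eq:low2}
T\ge\frac c{\chi^2}\cdot\frac Nm\cdot\frac{\Delta\nu\varsigma}{\epsilon\delta^2}.
\end{equation}
\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs. Bound \eqref{eq:low1} is the rate of Arjevani et al.\ \cite{arjevani}, which we rederive in our model. Bound \eqref{eq:low2} is the new part. The hard instances have gradients of size $O(\sqrt{L\Delta})$, so a bounded-gradient assumption at that scale would not help.

\section{Comparison with Existing Guarantees}

This section compares bounds; we report no simulations. Constants may now depend on $L,\Delta,\nu,\varsigma$.

\subsection{Communication Efficiency}

We first state our results in the form used in \cite{source}.

\begin{corollary}
Let $T\ge C(N/m)^4\log^8(NT)$. With at most $T$ local steps and $O(\frac Nm\sqrt T\log(NT))$ rounds, FGDRT achieves
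\begin{align}
\frac1I\sum_{t<I}\E\|\nabla F(\lambda^t,\theta^{t+1})\|^2&=O(T^{-1/2}),\label{eq:c1}\\
\frac1I\sum_{t<I}\E\gap(\lambda^t,\theta^{t+1})&=O\Big(\sqrt{\frac Nm}\,\frac{\log(NT)}{T^{3/8}}\Big).\label{eq:c2}
\end{align}
The order of \eqref{eq:c1} is optimal. If $N\ge C\log(NT)$, no protocol attaining \eqref{eq:c1} improves \eqref{eq:c2} by more than a factor $O(\log^2(NT))$.
\end{corollary}

\begin{IEEEproof}
Take $\epsilon$ of order $T^{-1/4}$. Apply Theorem~\ref{thm:upper} with $\delta=\sqrt{N/m}\,\epsilon^{3/2}\log(NT)$. Apply Theorem~\ref{thm:lower} with $\delta$ a small multiple of $\sqrt{N/m}\,\epsilon^{3/2}/\log(NT)$. In both cases $\chi=O(\log(NT))$, and the condition on $T$ gives the hypotheses.
\end{IEEEproof}

The choice $\delta=\epsilon^2/L$ covers the Moreau criterion of \cite{deng,bai}. Let $\theta'$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-\theta\|^2$, and let $s=\|\theta'-\theta\|$. Then
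\[
\Phi(\theta)-\gap-s\|\nabla F\|-\tfrac L2s^2\le\Phi(\theta')\le\Phi(\theta)-\tfrac{3L}2s^2 .
\]
Hence $\|\nabla\Phi_{1/(2L)}(\theta)\|^2=4L^2s^2\le8L\gap+4\|\nabla F\|^2$. Table~\ref{tab} collects the resulting bounds. In this case we recover the exponent $5$ of \cite{zhangxiao,trandinh}, without requiring Lipschitz or smooth sample losses.

\begin{table}[t]
\caption{Rounds and local steps, without logarithmic factors. Dependence on $N$ is omitted for earlier methods.}\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Method&Guarantee&$K$&$T$\\
\midrule
FGDRA \cite{source}&gradient only&$\epsilon^{-3}$&$\epsilon^{-4}$\\
FGDRT&gradient and gap $O(\epsilon)$&$\frac Nm\epsilon^{-2}$&$\epsilon^{-4}+\frac Nm\epsilon^{-3}$\\
\midrule
DRFA \cite{deng}&Moreau&$\epsilon^{-12}$&$\epsilon^{-16}$\\
AFL-BR \cite{bai}&Moreau&$\epsilon^{-8}$&$\epsilon^{-8}$\\
Guo--Yang \cite{guo}&near-stationary&$\epsilon^{-4}$&$\epsilon^{-8}$\\
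FGDRT&Moreau&$\frac Nm\epsilon^{-2}$&$\frac Nm\epsilon^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sensitivity to the Number of Workers}

Take $\delta=\epsilon\varsigma/\nu$, with $\epsilon\log(N/\epsilon)$ small. If $N<C\chi$, then \eqref{eq:low1} already dominates \eqref{eq:low2}. So for every $m\le N$ the optimal number of local steps is
\begin{equation}
\Theta(\epsilon^{-4})+\tilde\Theta\big(\tfrac Nm\,\epsilon^{-3}\big).
\end{equation}
Up to logarithms, protecting the worst of $1/\epsilon$ workers takes no more samples in total than training a single worker. Contacting more than about $\epsilon N$ workers per round cannot reduce $T$ further. Below that level, $T$ is inversely proportional to $m$.

\section{Conclusions and Future Work}

We have determined the number of local steps needed to certify the worst worker in nonconvex federated DRO. The leading term is that of single-worker training. The federation adds a term proportional to $N/m$, which is necessary up to logarithms.

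We do not claim that the round bound \eqref{eq:K} is optimal. Gaps above $\epsilon\varsigma/\nu$ remain open, as does \eqref{eq:low2} when $N<C\chi$. The lower bounds assume a fresh sample for every call, so they do not cover repeated passes over a small dataset. Finally, the PS stores $N$ pilot gradients, and a version that receives only aggregated messages would suit wireless links better.

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Set $\omega=\delta/16$ and
\begin{gather*}
\mu=\frac{\omega}{1+\log N},\quad J=\Big\lfloor\frac{\Delta\nu}{\epsilon\varsigma}\Big\rfloor,\quad q=\Big\lceil\frac{80L\Delta}{J\epsilon^2}\Big\rceil,\\
I=Jq,\quad \kappa=\frac{J\delta}{8\Delta},\quad b=\Big\lceil\frac1\kappa\Big(1+\frac{181\nu^2}{L\mu}\Big)\Big\rceil,\\
b_0=\lceil(24\varsigma/\omega)^2\rceil,\quad B=\lceil(45\nu/\epsilon)^2\rceil .
\end{gather*}
Let $R$ be the least odd integer with $2^R\ge2NI$, and let $a=\sqrt{L\mu}$. By \eqref{eq:range}, $1\le J\le\Delta/\delta\le L\Delta/\epsilon^2$. Therefore
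\begin{equation}\label{eq:par}
\kappa\le\frac18,\quad 80\le\frac{I\epsilon^2}{L\Delta}\le81,\quad N2^{-R}a^2\le\Big(\frac{\epsilon}{48}\Big)^2,
\end{equation}
where the last bound uses $a^2\le L\Delta/16\le I\epsilon^2/1280$.

Write $\rms(V)=(\E\|V\|^2)^{1/2}$. The gradients grow at most linearly, so by induction the iterates are square integrable and all expectations below are finite.

Let $S(y)=\mu\log\sum_ne^{y_n/\mu}$. This function is convex, monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. We also use the standard inequalities
\begin{gather}
\max_ny_n\le S(y)\le\ip{\nabla S(y)}{y}+\mu\log N,\label{eq:S1}\\
S(y+y')\le S(y)+\ip{\nabla S(y)}{y'}+\|y'\|_\infty^2/(2\mu).\label{eq:S2}
\end{gather}

\begin{lemma}\label{lem:med}
Let $V_1,\dots,V_R$ be independent with mean $g$ and $\rms(V_i-g)\le s$, where $R\ge3$ is odd. If $\alpha\ge12s$, then
\[
\E\big(\|\Med(V_1,\dots,V_R)-g\|-\alpha\big)_+^2\le2^{-R}\alpha^2 .
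\]
\end{lemma}
\begin{IEEEproof}
We may assume $s>0$. Let $x\ge\alpha$, and suppose most of the points lie within $x/3$ of $g$. Each of these has median distance at most $2x/3$, so the selected point does too. Two majorities intersect, so the selected point is within $x$ of $g$.

By Chebyshev's inequality and a union bound, the supposition fails with probability at most $2^R(3s/x)^R\le(\alpha/(2x))^R$. Finally,
\[
\int_\alpha^\infty2(x-\alpha)\Big(\frac{\alpha}{2x}\Big)^Rdx=\frac{2^{1-R}\alpha^2}{(R-1)(R-2)} .
\]
This is at most $2^{-R}\alpha^2$.
\end{IEEEproof}

\subsection{The correction passes}

Fix an iteration and drop the index $t$. Write
\[
\nabla\ell_n(\theta)=\hat g_n+h_n+w_n,
\]
where $h_n$ is the projection of $\nabla\ell_n(\theta)-\hat g_n$ onto the ball of radius $a$ about the origin. Put $W=\max_n\|w_n\|$. Since $12\nu/\sqrt b\le a$, Lemma~\ref{lem:med} and \eqref{eq:par} give $\rms(W)\le\epsilon/48$.

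The maximizer of \eqref{eq:weights} has positive entries. With $d(z)=-(\hat G\lambda(z)+z)/(4L)$, its optimality condition is
\begin{equation}\label{eq:opt}
\lambda(z)=\nabla S\big(u+\hat G^\top d(z)\big).
\end{equation}
Define $\mathcal T(z)=\sum_n\lambda_n(z)h_n$.

\begin{lemma}\label{lem:corr}
The quantity $\eta=\|z^R-\mathcal T(z^R)\|+W$ satisfies $\rms(\eta)\le\epsilon/6$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda,d$ and $\lambda',d'$ correspond to $z$ and $z'$. Pinsker's inequality and \eqref{eq:opt} give
\begin{align*}
\mu\|\lambda-\lambda'\|_1^2&\le\mu\ip{\lambda-\lambda'}{\log\lambda-\log\lambda'}\\
&=\ip{\hat G(\lambda-\lambda')}{d-d'}\\
&=-4L\|d-d'\|^2-\ip{z-z'}{d-d'}\\
&\le\|z-z'\|^2/(16L).
\end{align*}
Thus $\|\lambda-\lambda'\|_1\le\|z-z'\|/(4a)$. Since $\|h_n\|\le a$, the map $\mathcal T$ is $\frac14$-Lipschitz.

In pass $i$ we have $z^i=\mathcal T(z^{i-1})+\zeta^i$, where
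\[
\zeta^i=\sum_n\lambda_nw_n+\sum_n\lambda_n\big(\tilde g_n-\nabla\ell_n(\theta)\big).
\]
Given the past, the second sum has independent centered terms. Its second moment is at most
\[
\sum_n\frac{\lambda_n^2\nu^2}{\lceil4^{i-R}B\lambda_n\rceil}\le\frac{4^{R-i}\nu^2}{B}.
\]
Hence $\rms(\zeta^i)\le\epsilon/48+2^{R-i}\epsilon/45$.

Put $r^i=z^i-\mathcal T(z^i)$. Then $z^i-z^{i-1}=\zeta^i-r^{i-1}$, so
\[
\|r^i\|\le\|\zeta^i\|+\tfrac14\|z^i-z^{i-1}\|\le\tfrac54\|\zeta^i\|+\tfrac14\|r^{i-1}\|.
\]
Also $\|r^0\|\le a$, and $4^{-R}a\le\epsilon/48$ by \eqref{eq:par}. Unrolling the recursion gives
\[
\rms(r^R)\le\frac{\epsilon}{48}+\frac54\Big(\frac43\cdot\frac{\epsilon}{48}+\frac{2\epsilon}{45}\Big)=\frac{\epsilon}{9}.
\]
Adding $\rms(W)$ proves the claim.
\end{IEEEproof}

\subsection{One step}

Now let $\lambda=\lambda^t$, $d=d^t$ and $Y_n=\ell_n(\theta+d)-\ell_n(\theta)$. Smoothness gives
\begin{equation}\label{eq:Y}
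|Y_n-\ip{\hat g_n+h_n}{d}|\le W\|d\|+\tfrac L2\|d\|^2 .
\end{equation}
Convexity and \eqref{eq:opt} give $S(u+\hat G^\top d)\le S(u)+\ip{\hat G\lambda}{d}$. Apply \eqref{eq:S2} at $y=u+\hat G^\top d$ with $y'_n=\ip{h_n}{d}$, and use $a^2/\mu=L$. Together with \eqref{eq:Y}, this yields
\[
S(u+Y)\le S(u)+\ip{\hat G\lambda+\mathcal T(z^R)}{d}+W\|d\|+L\|d\|^2 .
\]
Since $\hat G\lambda+\mathcal T(z^R)=-4Ld-r^R$, we obtain
\begin{align}
S(u+Y)&\le S(u)-3L\|d\|^2+\eta\|d\|\nonumber\\
&\le S(u)-2L\|d\|^2+\eta^2/(4L).\label{eq:descent}
\end{align}
The same identity gives $\|\nabla F(\lambda,\theta)\|\le4L\|d\|+\eta$. By smoothness,
\begin{equation}\label{eq:grad}
\|\nabla F(\lambda,\theta+d)\|\le5L\|d\|+\eta .
\end{equation}

For the gap, let $e_n=u_n-\ell_n(\theta)$. By \eqref{eq:Y}, $\ell_n(\theta+d)$ differs from $u_n+\ip{\hat g_n}{d}-e_n$ by at most
\[
(a+W)\|d\|+\tfrac L2\|d\|^2\le\tfrac\mu2+\tfrac{3L}2\|d\|^2+\tfrac{W^2}{2L}.
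\]
Using \eqref{eq:opt}, \eqref{eq:S1} and $\mu(1+\log N)=\omega$, we get
\begin{multline}\label{eq:gap}
\gap(\lambda,\theta+d)\le\omega+\max_ne_n+\max_n(-e_n)\\
+3L\|d\|^2+\eta^2/L .
\end{multline}

\begin{lemma}\label{lem:track}
Condition on everything before line~\ref{l:track}. For every fixed $y\in\mathbb R^N$ and either sign,
\[
\E\,S\big(y\pm(X-Y)\big)\le S(y)+\kappa L\|d\|^2+\mu/q .
\]
\end{lemma}
\begin{IEEEproof}
Fix a worker $n$. Its variables $Z_i$ have variance at most $s^2=\nu^2\|d\|^2/b$. Their mean $\bar Z$ is a Riemann sum for $Y_n$, so $|\bar Z-Y_n|\le L\|d\|^2/(2b)$.

Let $c'$ be the projection of $c$ onto $[\bar Z-12s,\bar Z+12s]$. Let $X_n'$ be the projection of $Z_0$ onto $[c'-\mu,c'+\mu]$. Then $|X_n-X_n'|\le|c-c'|$. By Lemma~\ref{lem:med} and $N2^{-R}\le1/q$,
\[
\E\max_n|X_n-X_n'|\le12s\sqrt{N2^{-R}}\le36s^2/\mu+\mu/q .
\]

If $\bar x$ is the projection of a real $x$ onto $[-1,1]$, then $e^{\bar x}\le1+x+x^2$. Apply this to $x=\pm(Z_0-c')/\mu$, conditionally on $c'$. The mean of $x$ is $\pm(\bar Z-c')/\mu$, and its second moment is at most $145s^2/\mu^2$. Hence $A_n=X_n'-\bar Z$ satisfies
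\[
\E e^{\pm A_n/\mu}\le e^{145s^2/\mu^2}.
\]
Jensen's inequality now gives $\E S(y\pm A)\le S(y)+145s^2/\mu$. Since $S$ is $1$-Lipschitz, the total error is at most
\[
\Big(\frac L{2b}+\frac{181\nu^2}{b\mu}\Big)\|d\|^2+\frac\mu q .
\]
The choice of $b$ completes the proof.
\end{IEEEproof}

\subsection{Summing over the iterations}

The resets divide the run into $J$ epochs. Consider epoch $j$, which starts at $t_0$ and ends at $t_1=t_0+q$. Let $u^t$ and $e^t$ denote the estimates and their errors at $\theta^t$, taken after the reset at $t_0$ and before the reset at $t_1$. Put
\[
Q_j=L\sum_{t_0\le t<t_1}\E\|d^t\|^2 .
\]
Lemma~\ref{lem:med} gives $\E\|e^{t_0}\|_\infty\le24\varsigma/\sqrt{b_0}\le\omega$. Since $e^{t+1}=e^t+X-Y$, Lemma~\ref{lem:track} and \eqref{eq:S1} give, for $t_0\le t\le t_1$,
\begin{equation}\label{eq:err}
\E\max_n(\pm e^t_n)\le\E S(\pm e^{t_0})+\kappa Q_j+\mu\le2\omega+\kappa Q_j .
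\end{equation}
Next apply Lemma~\ref{lem:track} with $y=u^t+Y$, followed by \eqref{eq:descent} and Lemma~\ref{lem:corr}:
\[
\E S(u^{t_1})\le\E S(u^{t_0})-(2-\kappa)Q_j+\mu+\frac{q\epsilon^2}{144L}.
\]
By \eqref{eq:S1},
\begin{align*}
S(u^{t_0})&\le\Phi(\theta^{t_0})+\|e^{t_0}\|_\infty+\mu\log N,\\
\Phi(\theta^{t_1})&\le S(u^{t_1})+\max_n(-e_n^{t_1}).
\end{align*}
Combining these with \eqref{eq:err} and $\kappa\le1/8$,
\[
\E\Phi(\theta^{t_1})\le\E\Phi(\theta^{t_0})+4\omega-\frac74Q_j+\frac{q\epsilon^2}{144L}.
\]
Sum over the epochs and put $Q=\sum_jQ_j$. Then $\frac74Q\le\Delta(1+\frac14+\frac{81}{144})$, so $Q\le\frac54\Delta$.

For the output pair, \eqref{eq:grad} now gives
\[
\E\|\nabla F\|^2\le\frac{50LQ}{I}+\frac{\epsilon^2}{18}\le\epsilon^2 .
\]
Likewise, \eqref{eq:gap}, \eqref{eq:err} and $\epsilon^2/L\le\delta$ give
\begin{align*}
\E\gap&\le5\omega+\frac{2\kappa Q}{J}+\frac{3Q}{I}+\frac{\epsilon^2}{36L}\\
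&\le\Big(\frac5{16}+\frac5{16}+\frac3{64}+\frac1{36}\Big)\delta\le\delta .
\end{align*}
This proves \eqref{eq:goal}.

\subsection{Scheduling}

Call one execution of line~\ref{l:reset}, \ref{l:pilot}, \ref{l:corr} or~\ref{l:track} a \emph{task}. There are at most $P=I(R+3)$ tasks. Suppose a task asks worker $n$ for $b_n$ calls, which take $k_n=\lceil b_n/\tau\rceil$ rounds. Then $\max\{\max_nk_n,\lceil\sum_nk_n/m\rceil\}$ rounds suffice for the task: list the slots worker by worker and assign them to the rounds cyclically \cite{mcnaughton}. This number is at most $2N/m$ plus $1/\tau$ times the \emph{load} $\max\{\max_nb_n,\sum_nb_n/m\}$.

Correction pass $i$ has load at most $4^{i-R}B+N/m$. The total load is therefore at most
\[
V=\tfrac43IB+\tfrac Nm\big(I(2R+1)b+IR+JRb_0\big).
\]
The same expression with $m=1$ bounds the total number of calls. Choose $\tau=\lceil Vm/(PN)\rceil$. Then $K\le3PN/m$ and $T\le3V+3PN/m$.

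It remains to evaluate these bounds. By \eqref{eq:range}, $R=O(\chi)$, $IB=O(L\Delta\nu^2/\epsilon^4)$ and $1/\kappa\le16\epsilon\varsigma/(\nu\delta)$. Hence $b=O(\chi\epsilon\nu\varsigma/(L\delta^2))$. So each of $I$, $Ib$ and $Jb_0$ is $O(\chi\Delta\nu\varsigma/(\epsilon\delta^2))$, which gives \eqref{eq:T} and \eqref{eq:K}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use a chain of hidden directions \cite{carmon}, with the Bernoulli erasures and smooth progress indicator of \cite{arjevani}. Hiding the relevant losses among $N$ candidates follows \cite{ball}. In our construction each direction is encoded in small offsets of the losses of a few hidden workers. These offsets are switched on along a long ramp, so that gradients reveal them no faster than values do.

The notation of this appendix is independent of Appendix~\ref{app:upper}. The symbols $C,C_0,C_1,C_2$ denote absolute constants.

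\subsection{Construction}

Let $D=\lceil4000\chi\rceil$. An integer $M\ge1$ and a real $H\ge1$ are chosen below. Write $\theta=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^D$, and let $\theta^0=0$. Stage $j$ has secret signs $s_j\in\{\pm1\}^D$. Put $v_j=s_j/\sqrt D$ and
\[
y_j=\ip{v_j}{x_j}-\tfrac1{10}\sqrt{1+\|x_j\|^2}.
\]
The function $y_j$ is concave in $x_j$. Its gradient and Hessian are bounded by $C$, and its derivative along $v_j$ is at least $0.9$.

Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\begin{align*}
f&=6\sum_j\int_0^{\|x_j\|}\Gamma(r-1)\,dr\\
&\quad-9\sum_j\int_{-\infty}^{y_j}\Gamma(4r)\Gamma(H+1-r)\,dr,\\
\Sigma_j&=\sum_{i\ge j}\Gamma(4y_i/H-1),\\
\Pi_j&=\Gamma(2y_{j-1}/H-1)\,\big(1-\Gamma(\Sigma_j)\big),
\end{align*}
with the convention $y_0=+\infty$. Then $f(0)=0$, $f\ge-18MH$, $\|\nabla f\|\le C\sqrt M$ and $\|\nabla^2f\|\le C$.

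The open sets $U_j=\{y_{j-1}>H/2,\ \Sigma_j<1\}$ are disjoint, because $y_i>H/2$ forces $\Sigma_j\ge1$ for all $j\le i$. Outside $U_j$, the function $\Pi_j$ vanishes with all its derivatives. On $U_j$, the inequality $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$ gives $\|\nabla\Sigma_j\|^2\le C\Sigma_j/H^2\le C/H^2$. Moreover, $\nabla^2\Sigma_j$ is block diagonal with bounded blocks. Hence
\begin{equation}\label{eq:Pi}
\|\nabla\Pi_j\|\le C/H,\qquad\|\nabla^2\Pi_j\|\le C .
\end{equation}

The private part of worker $n$ is $\psi_n=\sum_j\Pi_j\,t_{n,j}(x_j)$, where
\[
t_{n,j}(x)=c_{n,j}+\ip{a_{n,j}}{x}\,\Gamma(3-\|x\|).
\]
Note that $t_{n,j}$ is affine on the ball $\|x\|\le2$. We use two instances, in which all unspecified coefficients are zero.

\emph{Instance I.} Set $a_{1,j}=-v_j$ and $A=C_0$.

\emph{Instance II.} Assume $N\ge2D$, and let $G=\lfloor N/(2D)\rfloor\ge N/(4D)$. Label $2DG$ of the workers by triples $(i,g,\sigma)\in[D]\times[G]\times\{\pm1\}$. Stage $j$ has further secrets $g_{j,1},\dots,g_{j,D}\in[G]$. For $n=(i,g,\sigma)$, let $a_{n,j}$ be $-\sigma\sqrt D/2$ times the $i$th unit vector. Let $c_{n,j}=1$ if $(g,\sigma)=(g_{j,i},s_{j,i})$. We call these $D$ workers the \emph{owners} of stage $j$. Set $A=C_0\sqrt D$.

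By disjointness and \eqref{eq:Pi}, we can fix $C_0\ge1$ so that in both instances $|\psi_n|$, $\|\nabla\psi_n\|$ and $\|\nabla^2\psi_n\|$ are at most $A$. For a height $h>0$, the unscaled losses are
\[
\bar\ell_n=Af+\psi_n-\beta_n .
\]
Here $\beta_n=1+8\delta/h$ for $n\ne1$ in Instance I, and $\beta_n=0$ otherwise. In Instance II we will have $h\ge32\delta$.

\begin{lemma}\label{lem:nostat}
For the losses $\bar\ell_n$, if $y_M\le0$ and $\gap(\lambda,\theta)\le4\delta/h$, then $\|\nabla F(\lambda,\theta)\|\ge1/24$.
\end{lemma}
\begin{IEEEproof}
Suppose first that some $y_j\in[1/4,H]$. The derivative of $f$ along $v_j$ in block $j$ is at most $6-8.1$. Every $\bar\ell_n$ then has derivative at most $-1.1A$ in that direction, and we are done.

Next consider a block with $y_j<1/4$, and the direction $w=v_j-x_j$ in that block. The concave function $y_j$ equals $1-\sqrt2/10>1/4$ at $v_j$, so its derivative along $w$ is positive. Consequently
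\begin{equation}\label{eq:dir}
\ip{\nabla f}{w}\le-6\,\Gamma(\|x_j\|-1)\,(\|x_j\|-1)\le0 .
\end{equation}
If $\|x_j\|>2$, then $\|w\|\le3(\|x_j\|-1)$. In that case $\ip{\nabla\bar\ell_n}{w}\le-A\|w\|$ for every $n$, and we are done again.

In the remaining case, every block has either $y_j>H$, or $y_j<1/4$ and $\|x_j\|\le2$. Let $j-1$ be the last index with $y_{j-1}>H$, possibly $0$. Then $j\le M$. Near $\theta$ we have $\Pi_j=1$, and all other $\Pi_i$ vanish. Also $\|w\|\le3$ and $\ip{v_j}{x_j}<1/4+\sqrt5/10<1/2$. By \eqref{eq:dir} and the fact that $t_{n,j}$ is affine on the ball,
\begin{equation}\label{eq:aff}
\ip{\nabla F}{w}\le\sum_n\lambda_n\big(t_{n,j}(v_j)-t_{n,j}(x_j)\big).
\end{equation}

In Instance I we have $t_{1,j}(x_j)>-1/2$. The gap is thus at least $(1-\lambda_1)\,8\delta/h$, so $\lambda_1\ge1/2$. The right side of \eqref{eq:aff} is at most $-\lambda_1/2\le-1/4$.

In Instance II we have $t_{n,j}(v_j)\le1/2$ for every $n$. The average of $t_{n,j}(x_j)$ over the owners is $1-\ip{v_j}{x_j}/2\ge3/4$. Since the gap is at most $1/8$, it follows that $\sum_n\lambda_nt_{n,j}(x_j)\ge5/8$. The right side of \eqref{eq:aff} is at most $-1/8$.

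Dividing by $\|w\|\le3$ proves the claim in both instances.
\end{IEEEproof}

\subsection{Scaling and the oracle}

Choose the parameters as follows:
\begin{align*}
\text{I:}\ \ &h=C_1A\epsilon^2/L,&&H=1,&&p=C_2\epsilon^2/\nu^2;\\
\text{II:}\ \ &h=C_1A\delta,&&H=\frac{C_2\epsilon\varsigma}{\nu\delta},&&p=h^2/\varsigma^2 .
\end{align*}
Put $M=\lfloor\Delta/(20AhH)\rfloor$, $\rho=h/(72\epsilon)$ and $\ell_n(\theta)=h\bar\ell_n(\theta/\rho)$. We fix $C_1\ge32$ large, then $C_2\ge1$ large, and then the constant $c$ of the theorem small. The hypotheses give $p\le1$ and $M\ge1$.

In both instances $h\ge C_1A\epsilon^2/L$. The Hessians are therefore bounded by $CA\epsilon^2/h\le L$, and the gradients by $CA\epsilon\sqrt M=O(\sqrt{L\Delta})$. Also $\Phi(0)-\inf\Phi\le20AhMH\le\Delta$.

Let $\xi$ be Bernoulli with mean $p$, and define the sample loss
\[
\ell_n(\theta;\xi)=\ell_n(\theta)+h\,(\xi/p-1)\,\phi_n(\theta/\rho).
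\]
Here $\phi_n=\psi_n$ in Instance I, and $\phi_n=\sum_jc_{n,j}\Pi_j$ in Instance II. The oracle is unbiased.

In Instance I, the loss and gradient variances are at most $h^2A^2/p$ and $(72A\epsilon)^2/p$. These are at most $\varsigma^2$ and $\nu^2$ for large $C_2$, since $\epsilon\nu/L\le\varsigma$ by \eqref{eq:range}. In Instance II, by \eqref{eq:Pi}, they are at most $h^2/p=\varsigma^2$ and $C\epsilon^2/(H^2p)\le\nu^2$. So Assumptions 1--3 hold. Up to absolute constants,
\begin{equation}\label{eq:Mp}
\frac Mp\asymp\frac{L\Delta\nu^2}{\epsilon^4}\ \ \text{(I)},\qquad\frac Mp\asymp\frac{\Delta\nu\varsigma}{\chi^2\epsilon\delta^2}\ \ \text{(II)}.
\end{equation}

\subsection{Limiting the progress of a protocol}

Draw all secrets independently and uniformly. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
T\le\frac M{8p}\ \ \text{(I)},\qquad mT\le\frac{NM}{51200\,p}\ \ \text{(II)}.
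\end{equation}
Order the calls in time and allow each to depend on all earlier answers, which can only help the protocol. There are at most $Q=mT$ calls, and at most $T$ of them are made by worker $1$. We describe queries in unscaled coordinates.

Call a point \emph{$k$-safe} if $y_j\le0$ for all $j>k$. At such a point, the terms involving $y_j$ for $j>k$ in $f$ and in the sums $\Sigma_i$ vanish with their gradients. So does $\Pi_j$ for $j\ge k+2$. The answer is therefore a function of the query, of $\xi$ and of the secrets of stages $1,\dots,k$, with one exception. When $\xi=1$, it also depends on $v_{k+1}$ if $n=1$ (Instance I), or on $c_{n,k+1}$ (Instance II).

Consider an auxiliary run with a counter $k$, initially $0$. Every call is answered by the function just described, whether or not the query is safe. While $k<M$, secrets are disclosed as follows.
\begin{itemize}
\item In Instance I, a call by worker $1$ with $\xi=1$ discloses $s_{k+1}$. The counter then increases by one.
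\item In Instance II, a call by worker $(i,g,\sigma)$ with $\xi=1$ is a \emph{trial} if $s_{k+1,i}$ is undisclosed. A trial discloses whether $g=g_{k+1,i}$. If so, it is a \emph{hit} and also discloses $s_{k+1,i}$. After $\lceil D/400\rceil$ hits in the stage, all its secrets are disclosed and the counter increases by one.
\end{itemize}
The \emph{history} consists of the protocol's random seed, the past values of $\xi$ and the disclosures. It determines all answers so far and the next query. Given the history, the undisclosed signs are independent and uniform. Each undisclosed $g_{j,i}$ is uniform over the values not yet excluded.

\emph{Queries are safe.} Fix a query, or the output, and a stage $j>k$. Fewer than $D/400$ signs of $s_j$ are disclosed, and they contribute at most $\|x_j\|/20$ to $\ip{v_j}{x_j}$. For $y_j>0$, the other signs must contribute more than $\|x_j\|/20$. By Hoeffding's inequality this has conditional probability at most $e^{-D/800}$.

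In both instances $Q\le NM/p$, $M\le L\Delta/\epsilon^2$ and $1/p\le\varsigma^2/\delta^2$. Hence $(Q+1)M\le e^{2\chi}$. By a union bound, all queries and the output are safe except with probability $e^{-3\chi}<1/8$. When they are safe, the auxiliary and true runs coincide, by induction on the calls.

\emph{The counter stays below $M$.} Let $k^*$ be its final value. In Instance I, $\E k^*\le pT\le M/8$.

In Instance II, the expected number of trials is at most $pQ$. Consider a trial preceded by fewer than $G/2$ trials for the same stage and the same $i$. It is a hit with conditional probability at most $2/G$. Every other hit is preceded by at least $G/2$ trials for its stage and its $i$, and each such pair has at most one hit. The expected number of hits is thus at most $4pQ/G$. Therefore
\[
\E k^*\le\frac{400}{D}\cdot\frac{4pQ}{G}\le\frac{6400\,pQ}{N}\le\frac M8 .
\]
In both instances, Markov's inequality gives $\Pr(k^*=M)\le1/8$.

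\emph{Conclusion.} With probability at least $3/4$, the output of the true run has $y_M\le0$. By Lemma~\ref{lem:nostat} and the scaling, it then has $\gap>4\delta$ or $\|\nabla F\|\ge3\epsilon$. For an $(\epsilon,\delta)$-stationary output, Markov's inequality bounds the probability of that event by $1/4+1/9$. This holds for every choice of the secrets, and hence on average, which is a contradiction. So \eqref{eq:contra} fails in each instance, and \eqref{eq:Mp} gives \eqref{eq:low1} and \eqref{eq:low2}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{source} C. Ben Issaid, S. Samarakoon, M. Bennis, and H. V. Poor, ``Federated distributionally robust optimization for phase configuration of RISs,'' arXiv:2108.09026, 2021.
\bibitem{mohri} M. Mohri, G. Sivek, and A. T. Suresh, ``Agnostic federated learning,'' in \emph{ICML}, 2019.
\bibitem{deng} Y. Deng, M. M. Kamani, and M. Mahdavi, ``Distributionally robust federated averaging,'' in \emph{NeurIPS}, 2020.
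\bibitem{bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, ``Communication-efficient agnostic federated learning via faster convergence and compression,'' arXiv:2609.36610, 2026.
\bibitem{guo} Z. Guo and T. Yang, ``Communication-efficient federated group distributionally robust optimization,'' in \emph{NeurIPS}, 2024.
\bibitem{shen} W. Shen, M. Huang, J. Zhang, and C. Shen, ``Stochastic smoothed gradient descent ascent for federated minimax optimization,'' in \emph{AISTATS}, 2024.
\bibitem{sapd} X. Zhang, N. S. Aybat, and M. G\"urb\"uzbalaban, ``SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems,'' in \emph{NeurIPS}, 2022.
\bibitem{wu} Q. Wu, Z. Gu, and J. Yang, ``Lower bounds for nonconvex-concave minimax optimization,'' arXiv:2609.14233, 2026.
\bibitem{spde} H. Zhang, M. Zhang, Z. Xu, and Y. Dai, ``Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization,'' arXiv:2609.21747, 2026.
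\bibitem{zhangxiao} J. Zhang and L. Xiao, ``Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization,'' arXiv:2004.04357, 2020.
\bibitem{trandinh} Q. Tran-Dinh, N. H. Pham, and L. M. Nguyen, ``Stochastic Gauss-Newton algorithms for nonconvex compositional optimization,'' in \emph{ICML}, 2020.
\bibitem{soma} T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka, ``Near-optimal algorithms for group distributionally robust optimization and beyond,'' arXiv:2212.13669.
\bibitem{haghtalab} N. Haghtalab, M. I. Jordan, and E. Zhao, ``On-demand sampling: Learning optimally from multiple distributions,'' in \emph{NeurIPS}, 2022.
\bibitem{dp} D. Drusvyatskiy and C. Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, 2019.
\bibitem{nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, 2005.
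\bibitem{cmo} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{ICML}, 2023.
\bibitem{chayti} E. M. Chayti and M. Fakhouri, ``Stochastic compositional optimization via hybrid momentum Frank--Wolfe,'' arXiv:2605.15350, 2026.
\bibitem{hsu} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{mcnaughton} R. McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Sci.}, 1959.
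\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{ball} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{COLT}, 2021.
\end{thebibliography}

\end{document}
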